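\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\II}{\mathbb I}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\lF}{\underline{F}}
\newcommand{\uF}{\overline{F}}
\newcommand{\lr}{\underline{r}}
\newcommand{\ur}{\overline{r}}

\begin{document}

\title[Spearman's footrule in every dimension]{Spearman's footrule in every dimension: Local bounds for multivariate copulas and the exact region with respect to Blomqvist's beta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The value of a measure of association restricts the values that a copula can take. Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c found the best possible pointwise bounds for bivariate copulas with a given Spearman's footrule. We solve this problem in every dimension $n\geqslant2$ for the multivariate footrule of \'Ubeda-Flores. The upper bound is obtained by inverting an explicit piecewise quadratic function of one variable, and the lower bound is given by an explicit convex quadratic problem in $n-1$ variables. At each point, each bound is attained by a copula. We decide exactly when the bounds improve on those of Fr\'echet and Hoeffding, and we show that for $n\geqslant3$ neither is a copula unless it equals the comonotonicity copula. We also determine the exact region of the multivariate footrule and the multivariate Blomqvist's beta.
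\end{abstract}

\keywords{Multivariate copula; quasi-copula; local bounds; Spearman's footrule; Blomqvist's beta; expected range}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

The dependence among several random quantities is often reported as a single rank coefficient. It is then natural to ask how much this number says about the joint distribution function. In the language of copulas, one looks for the pointwise infimum and supremum of all copulas with the reported value of the coefficient. These two functions are called the \textit{local bounds}.

For bivariate copulas the answers are known. Spearman's rho and Kendall's tau were treated in \cite{NQRU}, Blomqvist's beta in \cite{NU}, and general monotone functionals in \cite{Tan}. The two main results of Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite[Theorems 5 and 7]{KKMO} settle the cases of Spearman's footrule and Gini's gamma; see also \cite{BAFU,UF25}. The same paper gives the exact regions of these coefficients with respect to Blomqvist's beta. More recent work on the footrule has produced further exact regions for bivariate copulas \cite{AR,FT,KLMS}.

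The method of \cite{KKMO} relies on the existence of a least and a greatest bivariate copula with a prescribed value at a point. Such copulas need not exist in higher dimensions. Lux and Papapantoleon \cite[Theorem 3.3]{LP} replace them by the extremal quasi-copulas of \cite{RU}. For continuous functionals that increase in the pointwise order, they obtain bounds that are best possible among quasi-copulas. We will see that, for the trivariate footrule, neither of these bounds is best possible among copulas.

Here we find the exact local bounds for Spearman's footrule in all dimensions. The results of \cite[Theorems 3, 5 and 11]{KKMO} are the case $n=2$ of our theorems. To our knowledge, the problem has not been solved before for any $n\geqslant3$. We do not treat multivariate versions of Gini's gamma.

Throughout, $n\geqslant2$, $\II=[0,1]$, $x^+=\max\{x,0\}$, and $\CC_n$ is the compact convex set of all $n$-copulas. Given $C\in\CC_n$, we let $(U_1,\dots,U_n)$ be a random vector with distribution function $C$. Relations between events are understood up to null sets. The Fr\'echet-Hoeffding bounds are
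\[
W(a)=(a_1+\dots+a_n-n+1)^+\quad\text{and}\quad M(a)=\min\{a_1,\dots,a_n\}.
\]
A \textit{quasi-copula} is a function on $\II^n$ that satisfies the boundary conditions of a copula and is nondecreasing and $1$-Lipschitz in each variable. It is \textit{proper} if it is not a copula.

Sections \ref{sec:measures} and \ref{sec:local} contain the definitions and some coupling lemmas. The two main results are Theorem \ref{thm:lower} in Section \ref{sec:lower}, which gives the lower bound, and Theorem \ref{thm:upper} in Section \ref{sec:upper}, which gives the upper bound. In Section \ref{sec:comparison} we compare the bounds across dimensions and with those of \cite{LP}. The relation with Blomqvist's beta is the subject of Section \ref{sec:beta}.

\section{Preliminaries on measures of concordance}\label{sec:measures}

The \textit{diagonal} and the \textit{survival diagonal} of $C\in\CC_n$ are
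\[
\delta_C(t)=\PP(\max_iU_i\leqslant t)\quad\text{and}\quad\bar\delta_C(t)=\PP(\min_iU_i>t).
\]
\'Ubeda-Flores \cite{UF05} defined the multivariate \textit{Spearman's footrule} and \textit{Blomqvist's beta} by
\begin{align*}
\phi(C)&=\frac{n+1}{n-1}\int_0^1\bigl(\delta_C(t)+\bar\delta_C(t)\bigr)\,dt-\frac2{n-1},\\
\beta(C)&=\frac{2^{n-1}\bigl(\delta_C(\frac12)+\bar\delta_C(\frac12)\bigr)-1}{2^{n-1}-1}.
\end{align*}
For $n=2$ these are the usual coefficients. Statistical aspects of the footrule are reviewed in \cite{GNB}.

It is convenient to work with the expected range
\[
R(C)=\EE\bigl(\max_iU_i-\min_iU_i\bigr)=1-\int_0^1\bigl(\delta_C(t)+\bar\delta_C(t)\bigr)\,dt.
\]
The functional $R$ is affine, continuous and invariant under permutations of the coordinates. We have $\phi(C)=\phi$ if and only if $R(C)=r$, where
\begin{equation}\label{eq:r}
r=\frac{(n-1)(1-\phi)}{n+1}.
\end{equation}
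The numbers $r$ and $\phi$ will always be related in this way.

Every copula satisfies
\begin{equation}\label{eq:FH}
\delta_C(t)\geqslant(nt-n+1)^+\quad\text{and}\quad\bar\delta_C(t)\geqslant(1-nt)^+.
\end{equation}
Hence $0\leqslant R(C)\leqslant1-\frac1n$, that is, $-\frac1n\leqslant\phi(C)\leqslant1$. Suppose that the events $\{U_i>1-\frac1n\}$ are pairwise disjoint, and that so are the events $\{U_i\leqslant\frac1n\}$. Then both inequalities in \eqref{eq:FH} are equalities, and $R(C)=1-\frac1n$. The minimizers of the footrule are studied in \cite{FM}.

\section{Preliminaries on local bounds}\label{sec:local}

For $\phi\in[-\frac1n,1]$ let $\FF_\phi=\{C\in\CC_n\mid\phi(C)=\phi\}$ and
\[
\lF_\phi(a)=\min_{C\in\FF_\phi}C(a),\qquad\uF_\phi(a)=\max_{C\in\FF_\phi}C(a).
\]
The set $\FF_\phi$ is compact, and it is nonempty by Lemma \ref{lem:corner} below and convexity. Both bounds are symmetric functions of $a_1,\dots,a_n$. They are quasi-copulas, since the defining properties pass to infima and suprema.

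We start with a form of Hall's theorem.

\begin{lemma}\label{lem:hall}
Let $N_1,\dots,N_n$ be measurable sets in an atomless measure space $(\Omega,\lambda)$ of finite mass $w$. Let $l_1,\dots,l_n\geqslant0$ have sum $w$, and suppose that
\[
\lambda\Bigl(\bigcap_{j\in J}N_j\Bigr)\leqslant w-\sum_{j\in J}l_j\quad\text{for all nonempty }J\subseteq\{1,\dots,n\}.
\]
Then $\Omega$ has a partition $L_1,\dots,L_n$ with $\lambda(L_j)=l_j$ and $L_j\cap N_j=\emptyset$.
\end{lemma}

\begin{proof}
Regard the cells of the partition generated by the sets $N_j$ as suppliers, with supplies equal to their masses. A cell may serve the demand $l_j$ if it lies outside $N_j$. The hypothesis says that no set of demands exceeds the supply available to it. By the supply-demand theorem \cite{Gale}, all demands can be met. Split the cells accordingly.
\end{proof}

The next lemma is a two-sided form of the maximally dependent coupling of Lai and Robbins \cite{LR}.

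\begin{lemma}\label{lem:tails}
Let $\mu_1,\dots,\mu_n$ be atomless measures on $\II$ with the same finite mass $w$, and put $S(t)=\sum_i\mu_i[0,t]$. There is a measure $\mu$ on $\II^n$ with these margins such that, for all $t\in\II$,
\[
\mu\{\max_iu_i\leqslant t\}=(S(t)-(n-1)w)^+\quad\text{and}\quad\mu\{\min_iu_i>t\}=(w-S(t))^+.
\]
\end{lemma}

\begin{proof}
Choose $t_1\leqslant t_2$ with $S(t_1)=w$ and $S(t_2)=(n-1)w$. Put $l_i=\mu_i[0,t_1]$ and $h_i=\mu_i(t_2,1]$. Then $\sum_il_i=\sum_ih_i=w$ and $l_i+h_i\leqslant w$. Partition an atomless space of mass $w$ into sets $H_i$ of masses $h_i$. Lemma \ref{lem:hall} gives a second partition into sets $L_i$ of masses $l_i$ with $L_i\cap H_i=\emptyset$.

Let $X_i$ have distribution $\mu_i$, with values in $[0,t_1]$ on $L_i$, in $(t_2,1]$ on $H_i$, and in $(t_1,t_2]$ elsewhere. Then $X_i$ is the largest coordinate on $H_i$ and the smallest on $L_i$. So the distributions of the maximum and the minimum are the restrictions of $\sum_i\mu_i$ to $(t_2,1]$ and to $[0,t_1]$, respectively.
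\end{proof}

It is classical that $W$ is attained at any given point by some copula \cite{Ru}. We need this copula to minimize the footrule as well.

\begin{lemma}\label{lem:corner}
For every $a\in\II^n$ there is $C\in\CC_n$ with $C(a)=W(a)$ and $R(C)=1-\frac1n$.
\end{lemma}

\begin{proof}
For $n=2$ take $W$. Let $n\geqslant3$ and $\varepsilon_i=1-a_i$. We may assume that $\sum_i\varepsilon_i=1$. Indeed, if the sum is larger, we increase $a$ and use the monotonicity of $C$. If it is smaller, we decrease $a$ and note that disjointness of the events $\{U_i>a_i\}$ persists when $a$ is increased again.

Partition an atomless probability space into events $E_i$ of probabilities $\varepsilon_i$. Choose a partition into events $H_i$ of probability $\frac1n$ such that $H_i\subseteq E_i$ if $\varepsilon_i\geqslant\frac1n$, and $E_i\subseteq H_i$ otherwise. If $\varepsilon_i\leqslant1-\frac1n$, put $N_i=H_i\cup E_i$. Otherwise choose $N_i$ of probability $1-\frac1n$ with $H_i\subseteq N_i\subseteq E_i$.

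We check the hypothesis of Lemma \ref{lem:hall} with all $l_i=\frac1n$. First, $\PP(N_i)\leqslant1-\frac1n$. Next, for $i\ne j$ we have
\[
N_i\cap N_j\subseteq(H_i\cap E_j)\cup(H_j\cap E_i).
\]
If $H_i\cap E_j\ne\emptyset$, then $E_i\subseteq H_i$, so $H_j\cap E_i=\emptyset$. Thus $\PP(N_i\cap N_j)\leqslant\frac1n\leqslant1-\frac2n$. Finally, no point lies in three of the sets $N_i$.

We obtain a partition into events $L_i\subseteq N_i^c$ of probability $\frac1n$. Note that $L_i^c=N_i$ when $\varepsilon_i>1-\frac1n$. In all cases the events $H_i$, $E_i$ and $L_i^c$ are totally ordered by inclusion. Hence there is a uniform random variable $U_i$ with
\[
\{U_i>1-\tfrac1n\}=H_i,\qquad\{U_i>a_i\}=E_i,\qquad\{U_i\leqslant\tfrac1n\}=L_i.
\]
The copula of $(U_1,\dots,U_n)$ has the required properties.
\end{proof}

As in \cite{NQRU,KKMO}, we first fix the value of the copula at a point and then invert. For $\theta\in[W(a),M(a)]$, let $\lr_a(\theta)$ and $\ur_a(\theta)$ be the minimum and the maximum of $R(C)$ over all $C\in\CC_n$ with $C(a)=\theta$.

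\begin{lemma}\label{lem:invert}
For $a\in\II^n$ and $\phi\in[-\frac1n,1]$ we have
\[
\lF_\phi(a)=\min\{\theta\mid\lr_a(\theta)\leqslant r\}\quad\text{and}\quad\uF_\phi(a)=\max\{\theta\mid\ur_a(\theta)\geqslant r\},
\]
where $\theta$ ranges over $[W(a),M(a)]$. In particular, both bounds are nondecreasing in $\phi$. Every number between them equals $C(a)$ for some $C\in\FF_\phi$.
\end{lemma}

\begin{proof}
The pairs $(C(a),R(C))$ form a compact convex subset of the rectangle $[W(a),M(a)]\times[0,1-\frac1n]$. It contains the corner $(M(a),0)$ and, by Lemma \ref{lem:corner}, the corner $(W(a),1-\frac1n)$. If it contains $(\theta,r')$ with $r'\leqslant r$, then the segment to the second corner contains a point $(\theta',r)$ with $\theta'\leqslant\theta$. This proves the first formula. The other corner gives the second formula, and convexity gives the last claim.
\end{proof}

\section{The lower local bound for Spearman's footrule}\label{sec:lower}

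By symmetry we may order the coordinates so that $a_1\leqslant\dots\leqslant a_n$. For $m=(m_2,\dots,m_n)$ write $c(m)=m_2+\dots+m_n$. With the conventions $a_{n+1}=1$ and $m_{n+1}=0$, define the parallelepiped
\[
P_a=\{m\mid0\leqslant m_j-m_{j+1}\leqslant a_{j+1}-a_j\text{ for }j=2,\dots,n\}
\]
and the convex quadratic polynomial
\[
Q_a(m)=\frac{c(m)^2}2+\sum_{j=2}^n\left((2a_j-a_{j-1}-a_1)m_j+m_j^2+\frac{(m_j-m_{j+1})^2}2\right).
\]

\begin{theorem}\label{thm:lower}
Let $n\geqslant2$ and $0\leqslant a_1\leqslant\dots\leqslant a_n\leqslant1$. For $\theta\in[W(a),M(a)]$ we have
\begin{equation}\label{eq:rmin}
\lr_a(\theta)=\min\{Q_a(m)\mid m\in P_a,\ c(m)=a_1-\theta\}.
\end{equation}
Consequently, for every $\phi\in[-\frac1n,1]$ and with $r$ as in \eqref{eq:r},
\begin{equation}\label{eq:lower}
\lF_\phi(a)=\bigl(a_1-\max\{c(m)\mid m\in P_a,\ Q_a(m)\leqslant r\}\bigr)^+.
\end{equation}
\end{theorem}

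\begin{proof}
Put $c=a_1-\theta$ and $m_1=1-a_1$. Let $\Sigma$ be the set of all $m=(m_2,\dots,m_n)$ with $0\leqslant m_j\leqslant1-a_j$ and $c(m)=c$. For $m\in\Sigma$ and $x\geqslant0$ define
\[
y_j(x)=\theta+\sum_{\substack{1\leqslant k\leqslant n\\k\ne j}}\min\{x,m_k\},\qquad T_j(t)=\bigl(m_j-(t-a_j)^+\bigr)^+,\qquad T=\max_{j\geqslant2}T_j.
\]
The function $y_1$ increases strictly from $\theta$ to $a_1$ and then stays constant. Let
\[
\xi(t)=\begin{cases}0,&0\leqslant t<\theta,\\y_1^{-1}(t),&\theta\leqslant t<a_1,\\T(t),&a_1\leqslant t\leqslant1.\end{cases}
\]
Then
\begin{equation}\label{eq:xi}
\int_\theta^{a_1}\xi(t)\,dt=\int_0^\infty(a_1-y_1(x))\,dx=\frac12\sum_{j=2}^nm_j^2.
\end{equation}
In the first two steps we show that $\lr_a(\theta)$ is the minimum over $\Sigma$ of
\[
\Lambda(m)=\frac{c^2}2+\sum_{j=2}^n\bigl((a_j-a_1)m_j+m_j^2\bigr)+\int_{a_1}^1T(t)\,dt.
\]

\textit{Step 1: the inequality.} Suppose that $C(a)=\theta$. Let $A=\{U_i\leqslant a_i\text{ for all }i\}$, let $B_j$ be the event that $j$ is the first index with $U_j>a_j$, and put $m_j=\PP(B_j)$. Then $m_1=1-a_1$ and $m\in\Sigma$. The maximum is at least $U_1$ on $A$, and at least $U_j>a_j$ on $B_j$. Since the margins are uniform,
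\begin{equation}\label{eq:max}
\begin{split}
\EE\max_iU_i&\geqslant\frac{\theta^2}2+\sum_{j=1}^n\Bigl(a_jm_j+\frac{m_j^2}2\Bigr)\\
&=\frac12+\frac{c^2}2+\sum_{j=2}^n\Bigl((a_j-a_1)m_j+\frac{m_j^2}2\Bigr).
\end{split}
\end{equation}
We claim that the event $G_t=\{\min_iU_i\leqslant t\}$ satisfies
\begin{equation}\label{eq:min}
\PP(G_t)-t\geqslant\xi(t).
\end{equation}
Denote the left side by $x$. For every $j$ we have $x=\PP(G_t\cap\{U_j>t\})\geqslant0$, which settles the case $t<\theta$. If $\theta\leqslant t<a_1$, then $\PP(B_j\cap G_t)\leqslant\min\{x,m_j\}$. The event $\{U_1\leqslant t\}$ is covered by $A$ and the events $B_j\cap G_t$ with $j\geqslant2$, so $t\leqslant y_1(x)$. If $t\geqslant a_1$ and $j\geqslant2$, then $B_j\subseteq G_t$, and therefore
\[
x\geqslant\PP(B_j\cap\{U_j>t\})\geqslant m_j-(t-a_j)^+.
\]
This proves \eqref{eq:min}. It follows that $\EE\min_iU_i\leqslant\frac12-\int_0^1\xi(t)\,dt$. Together with \eqref{eq:xi} and \eqref{eq:max}, this gives $R(C)\geqslant\Lambda(m)$.

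\textit{Step 2: the construction.} Let $m\in\Sigma$ be arbitrary. As a probability space take the disjoint union of $A=[0,\theta]$ and $B_i=\{i\}\times(0,m_i]$, $i=1,\dots,n$, each with Lebesgue measure. On $A$ let every $U_j$ be the identity. At $(i,x)\in B_i$ put $U_i=a_i+x$, and for $j\ne i$ put
\[
U_j=\begin{cases}y_j(x),&y_j(x)\leqslant a_j,\\y_j(x)+m_j,&y_j(x)>a_j.\end{cases}
\]
On $\bigcup_{i\ne j}B_i$, the function $y_j-\theta$ is the continuous distribution function of the variable $x$. So $y_j$ carries the measure on this union to Lebesgue measure on $[\theta,1-m_j]$. Thus $U_j$ fills $[\theta,a_j]\cup(a_j+m_j,1]$ with density one, while $A$ and $B_j$ supply the rest of $\II$. Hence every $U_j$ is uniform, and the resulting copula $C_m$ satisfies $C_m(a)=\theta$.

We have $y_1(x)\leqslant a_1$, and $y_j(x)+m_j\leqslant a_1+x$ for $j\geqslant2$. So $U_i$ is the largest coordinate on $B_i$, and \eqref{eq:max} is an equality.

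To get equality in \eqref{eq:min}, it suffices to show that $G_t\cap\{U_1>t\}$ has probability at most $\xi(t)$. For $t<\theta$ this event is empty. Let $\theta\leqslant t<a_1$. Since $m_j\leqslant m_1$, we have $y_j\geqslant y_1$, so every $(i,x)\in G_t$ satisfies $y_1(x)\leqslant t$. If also $U_1>t$, then $i=1$ and $x\leqslant\xi(t)$, as required.

Now let $t\geqslant a_1$. The event then consists of points $(1,x)$ with $x>t-a_1$, and we show that they satisfy $x\leqslant t-a_1+T(t)$. If $x\leqslant m_k$ for some $k\geqslant2$, this follows from $T(t)\geqslant m_k-(t-a_1)$. Otherwise $y_j(x)=a_1+x-m_j$ for all $j\geqslant2$. Choose $j$ with $U_j\leqslant t$. Since $a_1+x>t$, the first case in the definition of $U_j$ applies. Thus
\[
a_1+x-m_j\leqslant\min\{t,a_j\}=t-(t-a_j)^+,
\]
which gives the claim. We conclude that $R(C_m)=\Lambda(m)$.

\textit{Step 3: reduction to $P_a$.} Let $m$ minimize $\Lambda$ on $\Sigma$. There are no indices $k,l\geqslant2$ with
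\begin{equation}\label{eq:pair}
m_k<m_l\quad\text{and}\quad a_k+m_k<a_l+m_l.
\end{equation}
Otherwise, move a small amount from $m_l$ to $m_k$. The new vector is in $\Sigma$ and still satisfies \eqref{eq:pair}. Since $T_j(t)=(\min\{m_j,a_j+m_j-t\})^+$, we still have $T_k\leqslant T_l$, so $T$ does not increase. The sum in $\Lambda$ decreases strictly because $a_k+2m_k<a_l+2m_l$. This contradicts minimality.

Apply this to neighbouring indices $j,j+1\leqslant n$. It gives $m_j\geqslant m_{j+1}$ and $a_j+m_j\leqslant a_{j+1}+m_{j+1}$. Together with $0\leqslant m_n\leqslant1-a_n$, these inequalities say that $m\in P_a$. Conversely, every $m\in P_a$ with $c(m)=c$ lies in $\Sigma$.

Finally, let $m\in P_a$. Then $T=m_2$ on $[a_1,a_2]$, and $T(t)=\max\{m_{j+1},a_j+m_j-t\}$ on $[a_j,a_{j+1}]$ for $2\leqslant j\leqslant n$. Hence
\[
\int_{a_1}^1T(t)\,dt=\sum_{j=2}^n\Bigl((a_j-a_{j-1})m_j+\frac{(m_j-m_{j+1})^2}2\Bigr).
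\]
So $\Lambda=Q_a$ on $P_a\cap\Sigma$, and \eqref{eq:rmin} is proved.

By convexity, the values of $c(m)$ on $\{m\in P_a\mid Q_a(m)\leqslant r\}$ form an interval $[0,c^*]$, and $c^*\leqslant\sum_{j\geqslant2}(1-a_j)$. Lemma \ref{lem:invert} now gives $\lF_\phi(a)=\max\{W(a),a_1-c^*\}=(a_1-c^*)^+$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\phi\in[-\frac1n,1]$.
\begin{enumerate}[(i)]
\item The bivariate margins and the diagonal of $\lF_\phi$ are
\begin{align*}
\lF_\phi(u,v,1,\dots,1)&=\max\Bigl\{0,\ u+v-1,\ \tfrac12\bigl(u+v-\sqrt{2r+(v-u)^2}\bigr)\Bigr\},\\
\lF_\phi(s,\dots,s)&=\max\Bigl\{0,\ ns-n+1,\ s-\tfrac{n-1}n\sqrt{2r}\Bigr\}.
\end{align*}
\item We have $\lF_1=M$, and $\lF_\phi=W$ if and only if $\phi\leqslant\frac{n-3}{2(n-1)}$.
\item If $n\geqslant3$ and $\phi<1$, then $\lF_\phi$ is a proper quasi-copula.
\item If $n=3$, $a_1\leqslant a_2\leqslant a_3$, $\theta\in[W(a),M(a)]$ and $c=a_1-\theta$, then
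\[
\lr_a(\theta)=2c(c+a_2-a_1)+\tfrac92x^2-9x_0x,\qquad x_0=\tfrac19(4c-a_1+3a_2-2a_3),
\]
where $x$ is the point of $\bigl[\frac12(c-a_3+a_2)^+,\ \min\{\frac c2,1-a_3\}\bigr]$ nearest to $x_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $a=(u,v,1,\dots,1)$ with $u\leqslant v$, the set $P_a$ consists of the vectors $(x,0,\dots,0)$ with $0\leqslant x\leqslant1-v$, and $Q_a=2x(x+v-u)$. For $a=(s,\dots,s)$ it consists of the vectors $(x,\dots,x)$ with $0\leqslant x\leqslant1-s$, and $Q_a=n^2x^2/2$. This proves (i).

If $r=0$, only $m=0$ is allowed in \eqref{eq:lower}, so $\lF_1=M$. The inequality in (ii) is equivalent to $r\geqslant\frac12$. It is necessary by (i) with $s=1-\frac1n$. For sufficiency, let $a$ be ordered, put $\varepsilon_i=1-a_i$, and suppose first that $\sum_i\varepsilon_i\leqslant1$. The vector $m=(\varepsilon_2,\dots,\varepsilon_n)$ lies in $P_a$ and satisfies $a_1-c(m)=W(a)$. Telescoping gives
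\[
Q_a(m)=\frac{c(m)^2}2+\varepsilon_1c(m)+\varepsilon_1\varepsilon_2-\frac{\varepsilon_2^2}2=\frac{(\sum_i\varepsilon_i)^2-(\varepsilon_1-\varepsilon_2)^2}2\leqslant\frac12.
\]
So $\lF_\phi(a)=W(a)$. If $\sum_i\varepsilon_i>1$, then $a$ lies below a point where the sum equals $1$, and $\lF_\phi(a)=0$ by monotonicity.

For (iii), choose $\varepsilon\in(0,\frac12)$ with $2\varepsilon\leqslant r$. By (i), every bivariate margin of $\lF_\phi$ equals $0$ at $(\varepsilon,1-\varepsilon)$ and $1-2\varepsilon$ at $(1-\varepsilon,1-\varepsilon)$. Suppose that $\lF_\phi$ is a copula. The first value shows that $\{U_1\leqslant\varepsilon\}$ is contained in both $\{U_2>1-\varepsilon\}$ and $\{U_3>1-\varepsilon\}$. The second shows that these two events are disjoint, a contradiction.

For (iv), substitute $m=(c-x,x)$ in \eqref{eq:rmin} and minimize over $x$.
\end{proof}

For $n=2$ we have $2r=\frac23(1-\phi)$, and the first formula in (i) is \cite[Theorem 3]{KKMO}. In contrast to (iii), that bivariate bound is always a copula \cite[Corollary 4]{KKMO}.

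\section{The upper local bound for Spearman's footrule}\label{sec:upper}

For $a\in\II^n$ and $\theta\in[W(a),M(a)]$ we introduce three piecewise linear functions of $t\in\II$:
\begin{align*}
\sigma_{a,\theta}(t)&=\sum_{i=1}^n\bigl(\theta-(a_i-t)^+\bigr)^+,\\
p_{a,\theta}(t)&=\max\{0,\ nt-n+1,\ \sigma_{a,\theta}(t)-(n-1)\theta\},\\
q_{a,\theta}(t)&=\max\{0,\ 1-nt,\ 1-\theta-nt+\sigma_{a,\theta}(t)\}.
\end{align*}
We also put
\[
g_a(\theta)=n\int_0^1\bigl(p_{a,\theta}(t)+q_{a,\theta}(t)\bigr)\,dt-1,\qquad\psi=n-1-nr=\frac{(n-1)(1+n\phi)}{n+1}.
\]
The integrand is continuous and piecewise linear in $(t,a,\theta)$, so $g_a(\theta)$ is continuous and piecewise quadratic in $(a,\theta)$. Our second main theorem rests on the fact that a single copula minimizes both diagonals at every $t$.

\begin{theorem}\label{thm:upper}
Let $n\geqslant2$, $a\in\II^n$ and $\theta\in[W(a),M(a)]$. Every $C\in\CC_n$ with $C(a)=\theta$ satisfies
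\begin{equation}\label{eq:envelope}
\delta_C\geqslant p_{a,\theta}\quad\text{and}\quad\bar\delta_C\geqslant q_{a,\theta},
\end{equation}
and for some such $C$ both are equalities on all of $\II$. Consequently, for every $\phi\in[-\frac1n,1]$,
\begin{equation}\label{eq:upper}
\uF_\phi(a)=\max\{\theta\in[W(a),M(a)]\mid g_a(\theta)\leqslant\psi\}.
\end{equation}
\end{theorem}

For $n=2$, the functions $p_{a,\theta}$ and $q_{a,\theta}$ are the two diagonals of the least copula with value $\theta$ at $a$, and \eqref{eq:upper} is the inversion that is carried out case by case in \cite[Theorem 5]{KKMO}. We draw some consequences first and prove the theorem afterwards.

\begin{corollary}\label{cor:upper}
Let $\phi\in[-\frac1n,1]$ and $\alpha=n^2-2n+2$.
\begin{enumerate}[(i)]
\item We have $\uF_\phi(s,\dots,s)=\min\{s,\theta_1,\theta_2\}$, where
\begin{align*}
\theta_1&=\frac12\Bigl(ns-n+1+\sqrt{(ns-n+1)^2+4\psi}\Bigr),\\
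\theta_2&=\frac1{2\alpha}\Bigl(n^2s-2n+2+\sqrt{(n^2s-2n+2)^2+4\alpha\psi}\Bigr).
\end{align*}
\item We have $\uF_\phi=M$ if and only if $\phi\geqslant\frac{n-1}{2n}$.
\item For $a_1\leqslant\dots\leqslant a_n$,
\[
\uF_{-1/n}(a)=\min\Biggl\{a_1,\ \sum_{i=1}^n\Bigl(a_i-1+\frac1n\Bigr)^+,\ \min_{2\leqslant k\leqslant n}\frac1{k-1}\sum_{i=1}^k\Bigl(a_i-\frac1n\Bigr)^+\Biggr\}.
\]
\item If $-\frac1n<\phi<\frac{n-1}{2n}$, or if $\phi=-\frac1n$ and $n\geqslant3$, then $\uF_\phi$ is a proper quasi-copula.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $a=(s,\dots,s)$ and $\kappa=1-ns+(n-1)\theta$. The region between the graphs of $p_{a,\theta}$ and $(nt-n+1)^+$ is a parallelogram of height $\theta$ and width $(n-1-ns+\theta)/n$. The region between the graphs of $q_{a,\theta}$ and $(1-nt)^+$ is a parallelogram of height $\kappa^+$ and width $(n-1)\theta/n$. Therefore
\begin{equation}\label{eq:diag}
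\begin{split}
g_a(\theta)&=\theta(n-1-ns+\theta)+(n-1)\theta\kappa^+\\
&=\max\{\theta^2-(ns-n+1)\theta,\ \alpha\theta^2-(n^2s-2n+2)\theta\},
\end{split}
\end{equation}
and (i) follows. In particular,
\begin{equation}\label{eq:touch}
\uF_\phi(s,\dots,s)=s\quad\text{if and only if}\quad2(n-1)s(1-s)\leqslant\psi.
\end{equation}
A quasi-copula equals $M$ exactly when its diagonal is the identity. By \eqref{eq:touch} this happens exactly when $\psi\geqslant\frac{n-1}2$, which is (ii).

For $\phi=-\frac1n$ we have $\psi=0$. The condition in \eqref{eq:upper} then says that $p_{a,\theta}$ and $q_{a,\theta}$ equal the right sides of \eqref{eq:FH}. Since $\sigma_{a,\theta}$ is nondecreasing and $n$-Lipschitz, this is equivalent to
\[
\sigma_{a,\theta}(1-\tfrac1n)\leqslant(n-1)\theta\quad\text{and}\quad\sigma_{a,\theta}(\tfrac1n)\leqslant\theta.
\]
The first inequality means that $\theta\leqslant\sum_i(a_i-1+\frac1n)^+$. The second means that $k\theta-\sum_{i\leqslant k}(a_i-\frac1n)^+\leqslant\theta$ for all $k$. This proves (iii).

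If $n\geqslant3$, then by (iii) every bivariate margin of $\uF_{-1/n}$ equals $0$ at $(\frac1n,\frac1n)$ and $\frac1n$ at $(\frac1n,\frac2n)$. If $\uF_{-1/n}$ were a copula, the $n$ events $\{U_i\leqslant\frac1n\}$ would be disjoint subsets of $\{U_1\leqslant\frac2n\}$, which is impossible.

It remains to prove (iv) for $0<\psi<\frac{n-1}2$. Following \cite{KKMO}, we exhibit a negative mixed derivative. Let $s_0\in(0,\frac12)$ satisfy $2(n-1)s_0(1-s_0)=\psi$. Take $s<\frac12$ slightly larger than $s_0$, and put $\theta_0=\uF_\phi(s,\dots,s)$. By \eqref{eq:touch} and continuity, $0<\theta_0<s$ and $1-ns+(n-1)\theta_0>0$.

Let $(a,\theta)$ be close to $((s,\dots,s),\theta_0)$. Write $\bar a=\frac1n\sum_ia_i$ and $V=\sum_i(a_i-\bar a)^2$. The function $D(t)=\sum_i(t-a_i)^+-n(t-\bar a)^+$ is supported near $s$ and has integral $V/2$. Moreover,
\[
\sigma_{a,\theta}(t)=\sigma_{(\bar a,\dots,\bar a),\theta}(t)+D(t+\theta)-D(t).
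\]
In the maxima defining $p_{a,\theta}$ and $q_{a,\theta}$, the third entry is strictly the largest near $t=s$, and it is strictly below the maximum near $t=s-\theta_0$. So only the term $-D(t)$ has an effect, and it lowers each of the two integrals by $V/2$. By \eqref{eq:diag},
\[
g_a(\theta)=\alpha\theta^2-(n^2\bar a-2n+2)\theta-nV.
\]
Near $(s,\dots,s)$ we have $\uF_\phi<M$, so $g_a(\uF_\phi(a))=\psi$. At the chosen point the derivative of $g_a(\theta)$ in $\theta$ is $N=\alpha\theta_0+\psi/\theta_0>0$. Hence $\uF_\phi$ is smooth there, and implicit differentiation gives
\[
\frac{\partial^2\uF_\phi}{\partial a_1\partial a_2}(s,\dots,s)=-\frac2N(\alpha z^2-nz+1),\qquad z=\frac{n\theta_0}N.
\]
This is negative because $n^2-4\alpha=-3n^2+8n-8<0$. A copula is $2$-increasing in any two of its variables, so $\uF_\phi$ is not a copula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
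We omit the subscripts $a,\theta$.

\textit{Step 1: the inequalities.} Let $C(a)=\theta$ and $A=\{U_i\leqslant a_i\text{ for all }i\}$. Since $\PP(A\cap\{U_i>t\})\leqslant(a_i-t)^+$, we have $\sum_i\PP(A\cap\{U_i\leqslant t\})\geqslant\sigma(t)$. The union bound on $A$ and on its complement gives
\begin{align*}
\delta_C(t)&\geqslant\theta-\sum_i\PP(A\cap\{U_i>t\})\geqslant\sigma(t)-(n-1)\theta,\\
\bar\delta_C(t)&\geqslant1-\theta-\sum_i\PP(A^c\cap\{U_i\leqslant t\})\geqslant1-\theta-nt+\sigma(t).
\end{align*}
Together with \eqref{eq:FH}, this is \eqref{eq:envelope}.

\textit{Step 2: splitting the margins.} Call a tuple $(f_1,\dots,f_n)$ of functions on $\II$ \textit{admissible} if each $f_i$ is nondecreasing and $1$-Lipschitz, with $f_i(0)=0$ and $f_i=\theta$ on $[a_i,1]$. We claim that there is an admissible tuple whose sum $S=\sum_if_i$ is
\begin{equation}\label{eq:S}
S(t)=\max\{\sigma(t),n\theta t\}.
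\end{equation}
The summands of $\sigma$ form an admissible tuple, and every admissible tuple has $S\geqslant\sigma$. The admissible tuples whose sum is at most the right side of \eqref{eq:S} thus form a nonempty set, which is compact by the Arzel\`a-Ascoli theorem. Choose one that maximizes $\int_0^1S(t)\,dt$.

Suppose that $S(t)<n\theta t$ somewhere, and let $(u,v)$ be a maximal interval on which this holds. Since $S(0)=0$ and $S(1)=n\theta$, we have $S(t)=n\theta t$ at both endpoints. So $S$ is not concave on $[u,v]$, and by continuity it is not concave on some $[u',v']\subset(u,v)$. Define
\[
\tilde f_i(t)=\min\{f_i(u')+t-u',\ f_i(v')\}\quad\text{for }t\in[u',v'],
\]
and $\tilde f_i=f_i$ elsewhere. The new tuple is admissible and $\tilde f_i\geqslant f_i$. Its sum is concave on $[u',v']$, so it differs from $S$. For small $\varepsilon>0$, the sum of the functions $(1-\varepsilon)f_i+\varepsilon\tilde f_i$ stays below $n\theta t$ on $[u',v']$, equals $S$ elsewhere, and has a larger integral. This contradiction proves \eqref{eq:S}.

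\textit{Step 3: the construction.} Apply Lemma \ref{lem:tails} to the measures with distribution functions $f_i(t)$, which have mass $\theta$. Apply it again to the measures with distribution functions $t-f_i(t)$, which have mass $1-\theta$. The sum of the two resulting measures has uniform margins and defines a copula $C$. The first measure is concentrated on $\prod_i[0,a_i]$, so $C(a)\geqslant\theta$. Moreover,
\begin{align*}
\delta_C(t)&=\bigl(S(t)-(n-1)\theta\bigr)^++\bigl(nt-S(t)-(n-1)(1-\theta)\bigr)^+,\\
\bar\delta_C(t)&=\bigl(\theta-S(t)\bigr)^++\bigl(1-\theta-nt+S(t)\bigr)^+.
\end{align*}
Both right sides have the form $x^++y^+=\max\{0,x,y,x+y\}$. In the first line, \eqref{eq:S} gives
\[
x+y=nt-n+1,\quad x=\max\{\sigma(t)-(n-1)\theta,\ \theta(x+y)\},\quad y\leqslant(1-\theta)(x+y).
\]
In the second line it gives
\[
x+y=1-nt,\quad x\leqslant\theta(x+y),\quad y=\max\{1-\theta-nt+\sigma(t),\ (1-\theta)(x+y)\}.
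\]
Both $\theta(x+y)$ and $(1-\theta)(x+y)$ are at most $(x+y)^+$. Hence $\delta_C=p$ and $\bar\delta_C=q$.

If $C(a)>\theta$, mix $C$ with the copula of Lemma \ref{lem:corner} so that the value at $a$ becomes $\theta$. That copula has equality in \eqref{eq:FH}, so mixing does not increase either diagonal. By Step 1, the diagonals of the mixture are again $p$ and $q$.

It follows that $n-1-n\ur_a(\theta)=g_a(\theta)$, and Lemma \ref{lem:invert} gives \eqref{eq:upper}.
\end{proof}

\section{Comparison of local bounds}\label{sec:comparison}

By Corollaries \ref{cor:lower} and \ref{cor:upper}, the value of the footrule improves both Fr\'echet-Hoeffding bounds exactly when
\[
\frac{n-3}{2(n-1)}<\phi<\frac{n-1}{2n}.
\]
Every other value improves exactly one of them. For $n=2,3,4$ this interval is $(-\frac12,\frac14)$, $(0,\frac13)$ and $(\frac16,\frac38)$. It is never empty, and both endpoints tend to $\frac12$ as $n$ grows.

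Next we compare our bounds with those of \cite[Theorem 3.3]{LP} for $n=3$. The range of three numbers is half the sum of their pairwise distances. So $\phi(C)$ is the average of the footrules of the three bivariate margins. This average extends to a continuous increasing functional on quasi-copulas, and that theorem applies. It inverts, as functions of $\theta$, the footrules of the quasi-copulas
\[
\max\Bigl\{W(u),\ \theta-\sum_i(a_i-u_i)^+\Bigr\}\quad\text{and}\quad\min\Bigl\{M(u),\ \theta+\sum_i(u_i-a_i)^+\Bigr\}.
\]
At $a=(\frac12,\frac12,\frac12)$ the first has footrule $3\theta^2-\frac12$. The second has footrule $1$, since all its bivariate margins equal $M$. For $\phi<1$ the resulting estimate is therefore
\[
0\leqslant C(a)\leqslant\min\Bigl\{\tfrac12,\sqrt{(1+2\phi)/6}\Bigr\}.
\]
Table 1 sets this against the exact range given by part (i) of Corollaries \ref{cor:lower} and \ref{cor:upper}. Neither side of the estimate is best possible for copulas.

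\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
$\phi$&bounds from \cite{LP}&exact range\\
\hline\hline
$-1/3$&$[0,\ 0.236]$&$\{0\}$\\
$0$&$[0,\ 0.408]$&$[0,\ 0.370]$\\
$1/4$&$[0,\ 0.5]$&$[0,\ 0.471]$\\
$3/4$&$[0,\ 0.5]$&$[0.167,\ 0.5]$\\
$0.99$&$[0,\ 0.5]$&$[0.433,\ 0.5]$\\
\hline
\end{tabular}

\medskip
{\sc Table 1.} Bounds for $C(\frac12,\frac12,\frac12)$, rounded to three decimals.
\end{center}

Finally, the simultaneous optimization in Theorem \ref{thm:upper} has no counterpart for the lower bound. Take $a=(\frac12,\frac12,\frac34)$ and $\theta=\frac14$. Corollary \ref{cor:lower}(iv) gives $x=\frac1{18}$ and $\lr_a(\theta)=\frac19$. The largest possible diagonal, $\min\{t,\theta+\sum_i(t-a_i)^+\}$, is attained by the copula $C_m$ with $m=(\frac14,0)$. Any copula $C$ with this diagonal has $\delta_C(\frac34)=\frac34$, so the three events $\{U_i>\frac34\}$ coincide. If also $C(a)=\frac14$, then $m_3=0$ in Step 1 of the proof of Theorem \ref{thm:lower}, and $R(C)\geqslant\frac18$. Thus, among copulas with $C(a)=\frac14$, none has both the largest diagonal and the largest footrule.

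\section{Spearman's footrule vs.\ Blomqvist's beta}\label{sec:beta}

For $n\geqslant3$, Blomqvist's beta is not determined by $C(\frac12,\dots,\frac12)$ alone. The exact region therefore needs an argument beyond the local bounds. For $n=2$ the following result is \cite[Theorem 11]{KKMO}.

\begin{theorem}\label{thm:beta}
Let $n\geqslant2$. A pair $(\beta,\phi)$ equals $(\beta(C),\phi(C))$ for some $C\in\CC_n$ if and only if $h=(1-2^{1-n})(1-\beta)$ lies in $\II$ and
\[
-\frac1n+\frac{(n+1)(1-h)(n-1-h)}{2n(n-1)}\leqslant\phi\leqslant1-\frac{(n+1)(n+2)}{4n(n-1)}\,h^2.
\]
\end{theorem}

\begin{proof}
Given $C$, put $w_0=\delta_C(\frac12)$ and $w_1=\bar\delta_C(\frac12)$. Both lie in $[0,\frac12]$, and $h=1-w_0-w_1\in\II$. In terms of $R$, the inequalities to be proved are
\begin{equation}\label{eq:beta}
\frac{(n+2)h^2}{4n}\leqslant R(C)\leqslant1-\frac1n-\frac{(1-h)(n-1-h)}{2n}.
\end{equation}

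The diagonal is nondecreasing and $n$-Lipschitz, so $\delta_C(t)\geqslant\max\{0,\,w_0-n(\frac12-t)^+,\,nt-n+1\}$. Integration gives
\[
\int_0^1\delta_C(t)\,dt\geqslant\eta(w_0),\qquad\eta(w)=\frac w2+\frac{w^2+(1-w)^2}{2n}.
\]
Likewise $\int_0^1\bar\delta_C(t)\,dt\geqslant\eta(w_1)$. Since $\eta$ is convex, $R(C)\leqslant1-2\eta(\frac{1-h}2)$. This is the right inequality in \eqref{eq:beta}.

For the left inequality, let $K$ be the number of coordinates above $\frac12$, and let $Z=(\max_iU_i-\frac12)^+$. On the event $\{Z\leqslant z\}$ these $K$ coordinates lie in $(\frac12,\frac12+z]$. Hence $\EE(K\mathbf 1_{\{Z\leqslant z\}})\leqslant nz$ for all $z\geqslant0$. If $(K',Z')$ is an independent copy of $(K,Z)$, then by symmetry
\[
n\,\EE Z\geqslant\EE\bigl(K'\mathbf 1_{\{Z'\leqslant Z\}}\bigr)\geqslant\tfrac12\EE\min\{K,K'\}.
\]
In the same way, $n\,\EE(\frac12-\min_iU_i)^+\geqslant\frac12\EE\min\{n-K,n-K'\}$. From $\delta_C(t)\leqslant\min\{t,w_0\}$ on $[0,\frac12]$ we get $\EE(\frac12-\max_iU_i)^+\leqslant\frac12w_0(1-w_0)$. Similarly, $\EE(\min_iU_i-\frac12)^+\leqslant\frac12w_1(1-w_1)$. With $b=w_0(1-w_0)+w_1(1-w_1)$, these four estimates yield
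\[
R(C)\geqslant\frac{n-\EE|K-K'|}{2n}-\frac b2.
\]
Since $\PP(K=0)=w_0$ and $\PP(K=n)=w_1$,
\[
\EE|K-K'|=2\sum_{k=0}^{n-1}\PP(K\leqslant k)\,\PP(K>k)\leqslant2b+\frac{n-2}2.
\]
Therefore $R(C)\geqslant\frac{n+2}{4n}(1-2b)$. Concavity gives $2b\leqslant1-h^2$, and \eqref{eq:beta} follows.

Both $R$ and $\beta$ are affine, so it remains to attain the two bounds for each $h\in\II$. Put $w=\frac{1-h}2$.

For the right bound, divide $[0,\frac12]$ into consecutive intervals $I_1,I_2,I_3$ of lengths $\frac{1-w}n$, $\frac{n-2}{2n}$, $\frac wn$, and let $I_k'=1-I_k$. Choose an ordered pair of distinct indices $(i,j)$ uniformly at random. Independently choose one of the following rows, and draw each coordinate uniformly from the indicated set:
\[
\begin{array}{c|ccc}
\text{probability}&U_i&U_j&\text{other coordinates}\\\hline
w&I_1&I_3&I_2\\
w&I_3'&I_1'&I_2'\\
h&I_1&I_1'&I_2\cup I_2'
\end{array}
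\]
Each coordinate falls in each of the six intervals with probability equal to its length, so the margins are uniform. We have $w_0=w_1=w$, and $U_j$ is always the maximum. Its mean is
\[
w\Bigl(\frac12-\frac w{2n}\Bigr)+(1-w)\Bigl(1-\frac{1-w}{2n}\Bigr)=1-\eta(w).
\]
By symmetry, $R=1-2\eta(w)$.

For the left bound, first let $h=1$. Choose one index uniformly at random. Draw that coordinate uniformly from $[\frac12,\frac12+\frac1{2n}]$ and the others uniformly from $[0,\frac12-\frac1{2n}]$. Then, with probability $\frac12$, reflect all coordinates in $\frac12$. The margins are uniform, $K\in\{1,n-1\}$, and the expected range is $\frac{n+2}{4n}$. For general $h$ we use a central ordinal sum, as is done for bivariate copulas in \cite{FT}: rescale this copula to $[w,1-w]^n$ with mass $h$, and spread the remaining mass uniformly on the main diagonal outside that cube. The result has $w_0=w_1=w$ and $R=\frac{(n+2)h^2}{4n}$.
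\end{proof}

\end{document}
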